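# Tight Generalization Bounds for Direct Loss Minimization in Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct loss minimization (DLM) trains an approximate posterior on the predictive log loss in place of the evidence lower bound (ELBO). It often generalizes worse, and Wei and Khardon (2025) suggested weaker stability as the cause. This paper proves a separation and determines its size for mean-field Gaussian posteriors and log-concave likelihoods with Lipschitz log loss. With any fixed isotropic prior and the standard KL coefficient, the test loss of the ELBO solution exceeds the optimal population objective by at most a constant. For DLM the worst-case excess grows with the sample size, at the rate $\widetilde\Theta(\sqrt n)$, already with two Monte Carlo samples. Tuning does not remove the separation. With the best prior variance and KL coefficient, DLM has excess risk $\widetilde\Theta((\min\{d,n\}/n^2)^{2/5})$ in dimension $d\ge n^{3/4}$, whereas the ELBO attains $O(n^{-1/2})$ in every dimension. The lower bounds also hold for exact DLM.

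## 1 Introduction

Variational inference chooses an approximate posterior by minimizing an expected log loss plus a KL regularizer. The result is evaluated by a different quantity, the log loss of the averaged prediction. DLM removes this mismatch by training on the predictive loss itself. Yet Wei and Khardon (2022) found it worse than the ELBO for Bayesian neural networks, and asked for a theoretical account.

Wei and Khardon (2025) bound the generalization error of both methods by the expected change in the variational parameters when one example is replaced. For stochastic gradient descent, this change is at most $1/n$ times a sum along the trajectory. The sum is larger for DLM in their experiments. A larger upper bound does not establish a larger error, however, and a better analysis might give both methods the same guarantee.

This paper shows that no such analysis exists, even for log-concave likelihoods. Let $k$ be the squared Lipschitz constant divided by the curvature of the regularizer. Stability bounds the excess loss of the ELBO by $2k/n$. For DLM we prove that the correct order is $k^{3/2}/n$ over a wide range of hyperparameters. This range includes every fixed prior with KL coefficient $1$ or $0.1$, the two values in their paper. There $k$ is proportional to $n$, so the worst-case excess loss of DLM diverges.

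The cause is that DLM rewards posterior variance. We construct a model with exponentially many equally good ways to allocate that variance. The minimizer uses this freedom to store a checksum of the training set, which in turn lets its mean overfit. Our upper bound shows that this is essentially the worst possibility: after about $k$ bits of the solution are revealed, the rest is stable under the exchange of about $k$ examples.

In summary, we give a lower bound for DLM that accounts for the entropy of the posterior, a matching upper bound, and the resulting rates for fixed and tuned priors.

## 2 Related Work

Existing guarantees for predictive objectives use the KL divergence or uniform convergence. Sheth and Khardon (2019) obtain excess risk $O(\sqrt{A/n})$ for bounded log loss over posteriors with KL divergence at most $A$. Masegosa (2020) and Morningstar et al. (2022) derive PAC-Bayes objectives, the latter being multi-sample DLM. McLatchie et al. (2025) and Javeed et al. (2026) obtain rates near $n^{-1/2}$ for predictively oriented posteriors under conditions on the prior. Procházka (2026) computes the reward that the predictive loss gives to variance. We know of no earlier lower bound separating the statistical rates of DLM and the ELBO. Our upper bound needs neither bounded loss nor a prior mass condition.

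A second line of work concerns stochastic convex optimization. Regularized minimizers are stable (Bousquet and Elisseeff, 2002), while unregularized ones can overfit (Shalev-Shwartz et al., 2009). We use the penalty of Feldman (2016), which vanishes on the training set along a hidden direction. From Burla and Livni (2026) we take the idea of recording the sample in one block of parameters and linking that block to the hidden direction. Their objectives are convex, so their regularized minimizers obey the $O(k/n)$ stability bound that we must exceed.

Several tools come from other areas. The checksum is analogous to a secure sketch (Dodis et al., 2004). Our revealing process combines perceptron-based covering (Zhang, 2002) with the conditioning argument of correlation rounding (Raghavendra and Tan, 2012). The final counting step is in the spirit of the sampling lemma of Gärtner and Welzl (2001).

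## 3 Preliminaries

Let $S\sim\mathcal D^n$, and let $\ell(w,z)$ be the negative log-likelihood, possibly conditional on a covariate, of $w\in\mathbb R^d$.

**Assumption 1.** Each $\ell(\cdot,z)$ is convex and $K$-Lipschitz, and $\mathbb E|\ell(0,z)|<\infty$.

Every convex Lipschitz loss with $Z_z=\int e^{-\ell(w,z)}dw<\infty$ is such a negative log-likelihood. Treat $z$ as a covariate, give a response $\xi\in\mathbb R^d$ the density $\exp(-\ell(w-Z_z^{1/d}\xi,z))$, and let the observed response be $0$. We therefore describe examples by their losses. Coordinates that a loss does not use stay at the prior and are ignored.

For independent copies $X_b$ of a random variable $X$, define
$$\mathrm{sm}_M(X)=-\mathbb E\log\frac1M\sum_{b=1}^Me^{-X_b},\qquad \mathrm{sm}_\infty(X)=-\log\mathbb Ee^{-X}.$$
Let $Q_\theta=\mathcal N(m,\mathrm{diag}\,\sigma^2)$ with $\theta=(m,\sigma)$, and put $F_M(\theta,z)=\mathrm{sm}_M(\ell(w,z))$ for $w\sim Q_\theta$. Averages over $z$ are written $F_M(\theta,S)$ and $F_M(\theta,\mathcal D)$. With prior $\mathcal N(0,s^2I)$ and KL coefficient $\gamma>0$, the objective is $F_M(\theta,S)+\Psi(\theta)$, where
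$$\Psi(\theta)=\frac\gamma n\mathrm{KL}(Q_\theta\|\mathcal N(0,s^2I))=\frac\lambda2\|\theta\|^2-\beta\sum_j\log\sigma_j+\text{const},\qquad\beta=\frac\gamma n,\quad\lambda=\frac\beta{s^2}.$$
Here $M=1$ is the ELBO, $M\ge2$ is DLM, and $M=\infty$ is exact DLM. Let $\hat\theta_M$ be a global minimizer, selected measurably and without regard to the order of $S$. We study
$$\mathrm{exc}_M=\mathbb EF_\infty(\hat\theta_M,\mathcal D)-\inf_\theta\{F_1(\theta,\mathcal D)+\Psi(\theta)\},$$
so all methods are scored by predictive test loss against one benchmark. Set
$$k=K^2/\lambda=nK^2s^2/\gamma,\qquad x=k^{3/2}/n,\qquad L=\lceil\log n\rceil.$$
Throughout, $n$ is large and $c,C$ are absolute positive constants. The symbols $\widetilde O$, $\widetilde\Theta$ and $\preceq$ hide fixed powers of $L$.

**Lemma 2.**

(a) $\mathrm{sm}_M$ is monotone in $X$, commutes with adding constants, and is nonincreasing in $M$.

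(b) Let $X$ be $\Lambda$-Lipschitz in a standard Gaussian vector $\epsilon$ that is independent of its other arguments. Then $0\le\mathrm{sm}_M(\mathbb E_\epsilon X)-\mathrm{sm}_M(X)\le\Lambda^2/2$.

(c) Let $X\ge-1$ and $0\le Y\le y_1$. If $X\le1$ and $Y\le y_0$ outside an event of probability $\alpha<1$, then $\mathrm{sm}_M(X+Y)\le\mathrm{sm}_M(X)+y_0+15\alpha y_1$.

(d) A scalar Gaussian $w$ with standard deviation $\sigma$ satisfies $\mathrm{sm}_\infty(|w|/a)\ge c\log(1+\sigma/a)$ for all $a>0$.

*Proof.* In (a), monotonicity in $M$ follows from Jensen's inequality (Burda et al., 2016), and the rest is immediate.

In (b), the left inequality follows from concavity of $-\log\sum_be^{-X_b}$. For the right one, move $\mathbb E_\epsilon$ inside the logarithm and use $\mathbb E_\epsilon e^{-X}\le e^{-\mathbb E_\epsilon X+\Lambda^2/2}$.

In (c), concavity bounds the increase by $\mathbb E\sum_ba_bY_b$, where $a_b\propto e^{-X_b}$ sum to one. If a fraction $f$ of the copies is exceptional, their total weight is at most $2e^2f$. The case $M=\infty$ is the same with $f=\alpha$.

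In (d), use $\Pr(|w|\ge\sigma/2)\ge1/2$ when $\sigma\le2a$, and $\mathbb Ee^{-|w|/a}\le a/\sigma$ otherwise. ∎

The guarantee for the ELBO is standard. It combines the convexity of $F_1$ (Challis and Barber, 2013) with the argument of Bousquet and Elisseeff (2002).

**Lemma 3.** $\mathrm{exc}_1\le2k/n$.

*Proof.* The function $F_1(\theta,z)=\mathbb E\ell(m+\sigma\circ\epsilon,z)$ is convex and $K$-Lipschitz, and $\Psi\ge0$ is $\lambda$-strongly convex. Replacing one example therefore moves $\hat\theta_1$ by at most $2K/(\lambda n)$. Hence $\mathbb EF_1(\hat\theta_1,\mathcal D)\le\mathbb EF_1(\hat\theta_1,S)+2k/n$. Conclude by optimality and $F_\infty\le F_1$. ∎

## 4 Generalization Bounds for Direct Loss Minimization

### 4.1 A Lower Bound through Posterior Variances

Fix $2\le M\le\infty$ and integers $\kappa,N$ with
$$L^{20}\le\kappa\le\min\Big\{\frac kL,\frac N{L^8}\Big\},\qquad N\le\frac{\min\{d,n\}}{L^5},\qquad\gamma\le\min\Big\{1,\frac{\kappa^{3/2}}{nL^7}\Big\}.\tag{1}$$
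We build a loss whose Lipschitz constant is an absolute constant. Rescaling $w$ and $s$ preserves $k$, so we may take $K$ to be that constant. Then $\lambda\le1/\kappa$. Put
$$\delta=\frac1{n(4/\kappa+2\lambda)},\quad J=\Big\lfloor\frac\kappa{L^{10}}\Big\rfloor,\quad\rho=\frac{\delta\sqrt J}3,\quad\rho_0=\frac\rho{100},\quad\mathcal E=\frac{\rho^2}\kappa,$$
$$q=L^4,\quad r=\Big\lfloor\frac\kappa{100q}\Big\rfloor,\quad p=qr,\quad r_1=\Big\lceil\frac rL\Big\rceil,\quad\tau=L\sqrt{\frac\kappa n},\quad R=\tau\sqrt p,\quad\zeta=\frac R{\sqrt{r_1}}.$$
Thus $\delta\asymp\kappa/n$ and $\rho\asymp\kappa^{3/2}/(nL^5)$. Uniformly under (1),
$$\tau\le L^{-5},\quad\beta N\le L^{-5},\quad\beta N=o(\rho),\quad\rho=o(R),\quad\mathcal E+\beta pL=o(\tau^2).\tag{2}$$

**Data.** Let $z=(i,y)$ be uniform on $[n]\times\{\pm1\}$. Let $\mathbf c(S)$ record how often each index $i\le N$ occurs. Let $\mathcal C$ consist of the vectors in $\{0,\dots,L\}^N$ with sum at most $2N$ and at least $N/4$ zeros.

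Call $S$ *typical* if $\mathbf c(S)\in\mathcal C$ and its average sign has magnitude at most $L/\sqrt n$. This has probability $1-o(1)$. Indeed, some count exceeds $L$ with probability at most $n/L!$, and Chebyshev's inequality gives the other conditions.

**Codes.** We use three greedy constructions.

First, $|\mathcal C|\le2^{3N}$, and two random vectors in $\{\pm1/(5\sqrt N)\}^{25N}$ have inner product above $1/2$ with probability at most $e^{-25N/8}$. So we can choose unit vectors $e_{\mathbf c}$ of this form, for $\mathbf c\in\mathcal C$, with pairwise inner products at most $1/2$.

Second, two random functions $[r]\to[q]$ agree in at least $2r/q$ places with probability at most $e^{-r/(3q)}$. Taking graphs gives at least $e^{r/(3q)}$ sets $I_h\subset[p]$ of size $r$ with pairwise intersections at most $2r/q$.

Third, each $\mathbf c$ has at most $(2N+1)^J<e^{r/(3q)}$ integer vectors within squared distance $J$. We can therefore assign colors $h(\mathbf c)$ so that distinct vectors this close have different colors. The color is the checksum.

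Define
$$\Sigma_h=\{u\in\mathbb R^p:\ \|u\|_\infty\le2\zeta L,\ \|u_{I_h}\|\ge R/8,\ \|u_{I_{h'}}\|\le R/16\text{ for all }h'\ne h\},$$
$$v_{\mathbf c}=(\delta(\mathbf c-\mathbf 1),\rho_0e_{\mathbf c}),\qquad E_{\mathbf c}=\{v_{\mathbf c}\}\times\Sigma_{h(\mathbf c)}.$$
The sets $E_{\mathbf c}$ are at pairwise distance at least $3\rho$. Equal colors give distance at least $\delta\sqrt J$ in the first block, and different colors give at least $R/16$ in the last.

**Loss.** Write $w=(v,v',u)$, where $v=(a,b)\in\mathbb R^N\times\mathbb R^{25N}$, $v'\in\mathbb R^{26N}$ and $u\in\mathbb R^p$. This uses at most $53N\le d$ coordinates. Let $t(u)=\sum_ju_j/\sqrt p$ and
$$\mathcal U=\{u:\ \|u\|_\infty\le\zeta L,\ \|u\|_1\le2r_1\zeta,\ |t(u)|\le\tau L\}.$$
Let $O$ be the set of $(v,u)$ at distance at least $\rho$ from every $E_{\mathbf c}$. Let $H$ be the sum over coordinates of the Huber function that equals $w_j^2/\kappa$ for $|w_j|\le\kappa/\sqrt N$ and continues linearly outside. Define
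$$\begin{aligned}
A(a,i)&=\mathbb 1_{i\le N}\max\{-a_i,-\delta L\}+\tfrac1n\textstyle\sum_ja_j,\\
P(b,i)&=\mathbb 1_{i\le N}\max_{\mathbf c\in\mathcal C:\,\mathbf c_i=0}(\langle e_{\mathbf c},b\rangle-0.6\rho_0)_+,\\
G(u,y)&=y\,t(u)+2\,\mathrm{dist}(u,\mathcal U),\\
W(v,u)&=-\min\{\rho,\mathrm{dist}((v,u),O)\}^2,\\
\ell(w,z)&=A+P+G+H(w)+W/\kappa+C_0\|v-v'\|_1/\sqrt N.
\end{aligned}$$
The absolute constant $C_0$ is fixed in Lemma 5. The term $A$ records the sample, $P$ is Feldman's penalty, $G$ rewards variance under DLM, and $W$ links the three. The last term uses the independence of $v$ and $v'$ to keep their variances small despite the entropy.

Write $\pi$ for the projection of $u$ on $\mathcal U$, and put $D=\|u-\pi\|$.

**Lemma 4.** The loss is convex and $C$-Lipschitz, and $\ell(0,z)=0$. Moreover,
$$\ell(w,z)\ge H(w)/2+P(b,i)+y\,t(\pi)-C\delta L,\tag{3}$$
$$\rho\min\{\rho,\min_{\mathbf c}\|b-\rho_0e_{\mathbf c}\|\}\le W+\rho^2\le2\rho\min_{\mathbf c}\mathrm{dist}((v,u),E_{\mathbf c}).\tag{4}$$

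*Proof.* For any set $O$, the function $\|\cdot\|^2-\mathrm{dist}(\cdot,O)^2$ is a supremum of affine functions. Hence $W+\|\cdot\|^2$ is convex. On the support of $W$, every coordinate of $(v,u)$ has magnitude at most $\delta L+2\zeta L+2\rho=o(\kappa/\sqrt N)$, so $H$ is quadratic in these coordinates nearby. Thus $H+W/\kappa$ is locally convex everywhere, and hence convex. The remaining terms are convex. Every term is $C$-Lipschitz, since $W$ is $2\rho$-Lipschitz. Every term vanishes at $0$, since $0\in O$.

For (3), use $A+H/2\ge-\delta L-N\kappa/(2n^2)$, $W/\kappa\ge-\mathcal E$ and $G\ge y\,t(\pi)+D$.

The upper bound in (4) holds because $W=-\rho^2$ on each $E_{\mathbf c}$. The lower bound is immediate on $O$. Otherwise $(v,u)$ is within $\rho$ of some $E_{\mathbf c}$. Move $v$ directly away from $v_{\mathbf c}$. After a displacement of at most $\rho-\|v-v_{\mathbf c}\|$, the distance to $E_{\mathbf c}$ equals $\rho$, and by separation the point is in $O$. Thus $W+\rho^2\ge\rho^2-(\rho-\|v-v_{\mathbf c}\|)^2\ge\rho\|v-v_{\mathbf c}\|$. ∎

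By (3), $e^{-\ell}$ is integrable and the objective has a minimizer. Let $\hat Q$ be any minimizer. Write $(m_j,\sigma_j)$ and $(m_j',\sigma_j')$ for its parameters on $v_j$ and $v_j'$.

**Lemma 5.** If $S$ is typical, every standard deviation of $\hat Q$ is at most $C\sqrt N/L^4$. Moreover, for each coordinate $j$ of $v$,
$$\omega_j:=|m_j-m_j'|+\sigma_j+\sigma_j'\le C\beta\sqrt N.$$

*Proof.* Drop the constant in $\Psi$. By (2), the objective at $\mathcal N(0,n^{-20}I)$ is at most $CL^{-4}$. Each coordinate satisfies $H(w)/2\ge|w_j|/\sqrt N-\kappa/(2N)$. So by (3) and Lemma 2(d), the objective at $\hat Q$ is at least
$$(c-53\beta N)\log(1+\sigma_{\max}/\sqrt N)-CL^{-4}.$$
This proves the first claim.

Let $\ell^-$ be the loss without the $j$th term of $\|v-v'\|_1$. It is convex, and it is Lipschitz in $(v_j,v_j')$ with constant $\Lambda_z=C/\sqrt N+\mathbb 1\{v_j\text{ is }a_i\}$. Since the counts are at most $L\le n/N$, the sample average of $\Lambda_z^2$ is at most $C_1^2/N$, where $C_1$ does not depend on $C_0$. Set $C_0=4(C_1+2)$.

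Let $\Phi$ be the sample average of $\mathrm{sm}_M(\ell^-)$ with $v_j$ and $v_j'$ both frozen at $(m_j+m_j')/2$. Apply Lemma 2(b) to these two coordinates. Convexity and $\mathbb E|v_j-v_j'|\ge\omega_j/4$ give
$$F_M(\hat Q,S)\ge\Phi+\frac{(C_0/4-C_1)\omega_j}{\sqrt N}-\frac{C(\sigma_j+\sigma_j')^2}N\ge\Phi+\frac{\omega_j}{\sqrt N},$$
where the last step uses the first claim.

Now give both coordinates the mean $(m_j+m_j')/2$ and the standard deviation $\sigma^\circ=\beta\sqrt N$. By Lemma 2(b), the data term is then at most $\Phi+C\beta$. The regularizer increases by at most $\beta+2\beta\log(\omega_j/\sigma^\circ)$. Optimality gives $\omega_j/\sigma^\circ\le C+2\log(\omega_j/\sigma^\circ)$, so $\omega_j\le C\sigma^\circ$. ∎

In particular, $\max_j\omega_j^2=o(\rho^2/N)=o(\mathcal E)$. Let $Q$ be any mean-field Gaussian with the same standard deviations as $\hat Q$ on $(v,v')$. Lemma 2(b) gives
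$$F_M(Q,z)=\mathbb E\Big[A+P+H(v,v')+\frac{C_0\|v-v'\|_1}{\sqrt N}\Big]+\mathrm{sm}_M\Big(G+H(u)+\frac{\mathbb E_vW}\kappa\Big)+o(\mathcal E).\tag{5}$$

The next lemma is the only place where $M\ge2$ is used. It shows that the minimizer concentrates its variance on a small set of coordinates, which can be relabeled to display any checksum.

**Lemma 6.** If $S$ is typical, then for every color $h$ the coordinates of $u$ in $\hat Q$ can be permuted so that, with probability $1-o(1)$, both $u\in\Sigma_h$ and $G(u,\pm1)+H(u)\le1$.

*Proof.* Consider the centered law of $u$ with standard deviation $\zeta$ on $r_1$ coordinates and $n^{-10}$ on the others. Under it, $\mathrm{Var}\,t(u)=(1+o(1))\tau^2$ and $\mathbb EH(u)\le(1+o(1))\tau^2/100$. Gaussian tail bounds give $\mathbb ED=o(\tau^2)$. We have
$$\mathrm{sm}_2(X)=\mathbb EX-\mathbb E\log\cosh\frac{X_1-X_2}2,\qquad\mathrm{sm}_2(X+Y)\le\mathrm{sm}_2(X)+2\mathbb E|Y|.$$
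Thus $\mathrm{sm}_2(y\,t(u))=-(1+o(1))\tau^2/4$, and this law satisfies
$$\mathrm{sm}_M(G+H(u))+\tfrac\lambda2\mathbb E\|u\|^2\le-\tau^2/5.$$

Under any law, put $\bar t=\mathbb Et(\pi)$. Using $-\log f\ge1-f$, and $1/2\le e^{-f}\le1-f+f^2$ for $|f|\le1/2$, we get
$$\mathrm{sm}_M(G+H(u))\ge y\bar t-\log\mathbb Ee^{-y(t(\pi)-\bar t)-D}\ge y\bar t-\mathrm{Var}\,t(\pi)+\tfrac14\mathbb E\min\{D,1\}.$$
Use (5) to compare $\hat Q$ with the result of replacing its $u$-marginal by the law above. The sample average of $y\bar t$ is $o(\tau^2)$. By (2) and Lemma 5, the replacement increases the link and entropy terms by at most $o(\tau^2)$. Hence, under $\hat Q$,
$$\mathrm{Var}\,t(\pi)\ge\tau^2/6+\tfrac14\mathbb E\min\{D,1\}.\tag{6}$$

The clipping of $t(u)$ to $[-\tau L,\tau L]$ is within $\min\{D,2\tau L\}$ of $t(\pi)$. Therefore
$$\mathrm{Var}\,t(\pi)\le2\|\sigma_u\|^2/p+4\tau L\,\mathbb E\min\{D,1\},$$
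and (6) gives $\|\sigma_u\|^2\ge R^2/12$. Since $\mathrm{Var}\,t(\pi)\le\tau^2L^2$, it also gives $\Pr(D>\tau)\le4\tau L^2=o(1)$. When $D\le\tau$, we have $\|u\|_\infty\le2\zeta L$ and $\|u\|_1\le3r_1\zeta$, and consequently $G+H(u)\le1$.

Put $\mu_j=(\mathbb Eu_j^2)^{1/2}$. Since $\mathbb E|u_j|\ge c\mu_j$, the Paley–Zygmund inequality turns these bounds into $\max_j\mu_j\le C\zeta L$ and $\sum_j\mu_j\le Cr_1\zeta$. Move the $r$ largest $\mu_j$ to $I_h$. Then
$$\mathbb E\|u_{[p]\setminus I_h}\|^2\le\Big(\sum_j\mu_j\Big)^2\Big/r=O(R^2/L).$$
Also $\mathrm{Var}\|u\|^2\le C\zeta^2L^2\,\mathbb E\|u\|^2$ and $\zeta^2L^2=o(R^2)$, so $\|u\|^2\ge R^2/24$ with probability $1-o(1)$. Finally, $D\le\tau$ implies $\|u_{I_h\cap I_{h'}}\|^2\le(2r/q)(2\zeta L)^2=O(R^2/L)$ for all $h'\ne h$. Together these give $u\in\Sigma_h$ with probability $1-o(1)$. ∎

**Theorem 7 (Lower bound).** Under (1), there is a problem satisfying Assumption 1, with $\ell(0,\cdot)=0$, such that for all $2\le M\le\infty$,
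$$\mathbb EF_\infty(\hat\theta_M,\mathcal D)\ge\frac{c\,\kappa^{3/2}N}{n^2L^5}-\frac{CL^4\kappa}n.$$
If $k\le n^2$, a bound of the same form holds for $\mathrm{exc}_M$.

*Proof.* Let $S$ be typical and put $\mathbf c=\mathbf c(S)$. Let $\bar m$ be the average of the means of $v$ and $v'$ under $\hat Q$. Form $Q^*$ by translating both $v$ and $v'$ by $v_{\mathbf c}-\bar m$, and permuting $u$ to the color $h(\mathbf c)$ as in Lemma 6. This preserves the entropy and the laws of $v-v'$, $\|u\|$ and $G+H(u)$. We compare the other terms using (5).

*The penalty and the hinge.* Under $Q^*$, each coordinate of $v-v_{\mathbf c}$ has mean and standard deviation $o(\rho/\sqrt N)$, which is at most $\delta/L^9$. On a training point, $P=0$ unless $\|b-\rho_0e_{\mathbf c}\|\ge\rho_0/10$. The maximum in $A$ equals $-a_i$ unless $a_i$ exceeds $\delta(\mathbf c_i-1)$ by at least $\delta$. By Gaussian concentration, these exceptions contribute $o(\mathcal E)$. Under $\hat Q$, we use $P\ge0$ and $\max\{-a_i,-\delta L\}\ge-a_i$.

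*The quadratic terms.* Let
$$\Gamma(v)=-\langle\mathbf c-\mathbf 1,a\rangle/n+2H(v)+\lambda\|v\|^2.$$
Up to a common constant, the terms $A$, $H(v,v')$ and the quadratic regularizer contribute at least $\Gamma(\bar m)$ under $\hat Q$, by Jensen's inequality. Under $Q^*$ they contribute at most $\Gamma(v_{\mathbf c})+o(\mathcal E)$. By the choice of $\delta$, the convex function $\Gamma$ is minimized at $(\delta(\mathbf c-\mathbf 1),0)$. Hence $\Gamma(v_{\mathbf c})-\Gamma(\bar m)\le3\rho_0^2/\kappa$.

*The link.* Under $Q^*$, (4) gives $(\mathbb E_vW+\rho^2)/\kappa=o(\mathcal E)$ whenever $u\in\Sigma_{h(\mathbf c)}$. By Lemmas 6 and 2(c), the link contributes at most $-\mathcal E+o(\mathcal E)$. Under $\hat Q$ we use the lower bound in (4), which does not depend on $u$.

Optimality of $\hat Q$ now gives
$$\frac\rho\kappa\,\mathbb E_{\hat Q}\min\{\rho,\min_{\mathbf c'}\|b-\rho_0e_{\mathbf c'}\|\}\le\frac{3\rho_0^2}\kappa+o(\mathcal E).$$
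Since $\mathbb E\|b-\mathbb Eb\|=o(\rho)$, the mean of $b$ is within $\rho_0/10$ of some $\rho_0e_{\mathbf c'}$. At least $N/4$ indices $i$ have $\mathbf c'_i=0$. For each, convexity and Lemma 2(b) give $\mathrm{sm}_\infty(P(b,i))\ge0.3\rho_0-o(\rho)$.

For every sample, typical or not, (3) and the independence of $b$ and $u$ give
$$F_\infty(\hat Q,z)\ge\mathrm{sm}_\infty(P(b,i))+y\bar t-\tau^2L^2-C\delta L.$$
The first term is nonnegative, and the second averages to zero under $\mathcal D$. Averaging over $z$ and $S$ proves the first claim.

For the second, evaluate the benchmark at $m=0$ and $\sigma_j=\min\{s,n^{-10}\}$ on the coordinates in use. Its value is at most $n^{-9}+C\beta NL$, which by (1) is negligible against the leading term. ∎

### 4.2 An Upper Bound through Conditional Stability

Now let $2\le M\le n$ and $1\le k\le nL$. Although $F_M$ is not convex, polynomially many linear measurements control its failure of convexity. Put $\varphi(a)=\min\{a,a^2\}$. The following lemma is proved in Appendix A.

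**Lemma 8.** The function $F_M(\cdot,z)$ is $K'$-Lipschitz with $K'=CK\sqrt L$. For each $\theta$ and $z$ there is a symmetric set $\Xi$ of at most $n^C$ vectors of norm at most $K'$, and a vector $g\in\Xi$, such that whenever $K'\|\Delta\|\le n^3$,
$$F_M(\theta+\Delta,z)\ge F_M(\theta,z)+\langle g,\Delta\rangle-\varphi\Big(\max_{\xi\in\Xi}\langle\xi,\Delta\rangle\Big)-n^{-2}.$$

Rescale $\theta$ so that $K'=1$. For the rest of this subsection, redefine $k$ and $x$ so that $\Psi$ is $1/k$-strongly convex. This changes them only by logarithmic factors. All empirical minimizers lie within $2k$ of the minimizer of $\Psi$.

Condition on a pool $Z$ of $2n$ independent examples, and let $S$ be a uniformly random half. Write $f_i=F_M(\cdot,z_i)$, and let $g_i$ be the vector of Lemma 8 for $z_i$. A set used as a subscript denotes an average, and $\mathrm{gap}(h)=h_Z-h_S$. Let $[\Delta]_\theta$ be the maximum of $\langle\xi,\Delta\rangle$ over the sets $\Xi$ of all $2n$ examples at $\theta$.

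**Revealing the minimizer.** The following process is defined for any law of $S$ on halves of the pool. Start from $\theta_0=\mathbb E\hat\theta$. Given $\theta_t$, put $\Delta_t=\hat\theta-\theta_t$ and $[\Delta_t]=[\Delta_t]_{\theta_t}$. Reveal a maximizing vector $\xi$, together with $[\Delta_t]$ rounded down to a multiple of $n^{-2}$. Let $\theta_{t+1}$ be the conditional mean of $\hat\theta$ given everything revealed. There are at most $e^{CtL}$ histories of length $t$.

Put $V_t=\mathbb E\|\Delta_t\|^2$ and $U_t=\mathbb E([\Delta_t]^2)\le V_t$. We have $\|\theta_{t+1}-\theta_t\|\ge[\Delta_t]-n^{-2}$, so orthogonality of martingale increments gives
$$U_t\le2(V_t-V_{t+1})+2n^{-4}.\tag{7}$$
Set $T=\lceil C_2kL\rceil$ for a large constant $C_2$. We will use the following *stopping rule* twice. Suppose $\eta\ge n^{-2}$, and $V_t\le CkU_t$ whenever $t<T$ and $U_t>\eta$. Then $U_t\le\eta$ for some $t<T$. Otherwise, (7) would shrink $V_t\le16k^2$ by a factor $1-c/k$ at each step, contradicting $V_t\ge U_t>\eta$.

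Split the remainder at $\theta_t$ into positive and negative parts:
$$f_i(\hat\theta)-f_i(\theta_t)=\langle g_i,\Delta_t\rangle+B^t_i-\bar B^t_i,\qquad0\le\bar B_i^t\le\varphi([\Delta_t])+n^{-2}.\tag{8}$$
Strong convexity gives $\mathbb E\Psi(\hat\theta)-\mathbb E\Psi(\theta_t)\ge V_t/(2k)$. Comparing the objectives at $\hat\theta$ and $\theta_t$ therefore yields
$$\mathbb EB_S^t+\frac{V_t}{2k}\le\varphi(\sqrt{U_t})+n^{-2}-\mathbb E\langle g_S,\Delta_t\rangle.\tag{9}$$

**Lemma 9.** For uniform $S$ there is a deterministic $t_*<T$ with $\mathbb EB_S^{t_*}+V_{t_*}/k\preceq k/n$ and
$$\mathbb E\,\mathrm{gap}(f(\hat\theta))\le\frac{V_0}{4k}+\mathbb EB^{t_*}_{Z\setminus S}+\widetilde O\Big(\frac kn+\min\{x,x^2\}\Big).$$

*Proof.* Generate $S$ by pairing the pool at random and choosing one member of each pair. For fixed $h$, $g_i$, $a$ and $b$, each of the following holds with probability at least $1-Ce^{-y}$:
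$$|\mathrm{gap}(h)|\le C\sqrt{y(h^2)_S/n}+Cy\|h\|_\infty/n,\tag{10}$$
$$\sup\{\langle g_Z-g_S,\Delta\rangle:\ \|\Delta\|\le a,\ \max_i|\langle g_i,\Delta\rangle|\le b\}\le a/\sqrt n+Cb\sqrt{y/n}.\tag{11}$$
For (10), apply Hoeffding's inequality to $h$, and then to $h^2$ to replace $(h^2)_Z$ by $(h^2)_S$. For (11), the supremum has mean at most $a/\sqrt n$ given the pairing, and McDiarmid's inequality applies. We take $y=C(t+1)L$ and a union bound over histories of length $t$ and dyadic $a,b\in[1/n,8k]$. All quantities involved are $O(k)$, so failures contribute at most $1/n$ in expectation.

*Stopping.* Put $\eta=TL/n$, so that $\eta\preceq k/n\preceq1$. Since $\mathbb E\langle g_Z,\Delta_t\rangle=0$, (11) gives, for $t<T$,
$$-\mathbb E\langle g_S,\Delta_t\rangle\le C(\sqrt{V_t/n}+\sqrt{U_t\eta}+\eta).\tag{12}$$
Substituting in (9),
$$\mathbb EB_S^t+V_t/k\le C\big(\varphi(\sqrt{U_t})+\sqrt{U_t\eta}+\eta\big),$$
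with $C$ independent of $C_2$. By the stopping rule, the first time $t_*$ with $U_{t_*}\le\eta$ is less than $T$, and it satisfies the first claim. By (8) and (12), the expected gap of $f(\hat\theta)-f(\theta_{t_*})$ is at most $C\eta+\mathbb EB^{t_*}_{Z\setminus S}$.

For $t<t_*$ we have $\mathbb EB_S^t+V_t/k\preceq\varphi(\sqrt{U_t})$. With (7), this gives $V_t^2\preceq k^2(V_t-V_{t+1})$. Hence $V_t\preceq k^2/(t+1)$.

*Chaining.* Since $\mathbb E\,\mathrm{gap}(f(\theta_0))=0$, we may assume $t_*\ge1$. Let $t_0=0$. For each $j\ge1$ with $2^j\le t_*$, let $t_j$ minimize $U_t$ on $[2^{j-1},2^j)$. Append $t_*$ as the last time.

Consider consecutive times $t=t_j$ and $t'=t_{j+1}\le2^{j+1}$. By (7) and the definition of $t_*$, both $U_t$ and $U_{t'}$ are at most $8V_02^{-j}$. Put
$$h=f(\theta_{t'})-f(\theta_t),\qquad\varrho=\|\theta_{t'}-\theta_t\|,\qquad Y=B^t+\bar B^t+B^{t'}+\bar B^{t'}.$$
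We have $|h_i|\le\varrho$, and (8) gives $|h_i|\le[\Delta_t]+[\Delta_{t'}]+Y_i$. Hence $h_i^2\le([\Delta_t]+[\Delta_{t'}])^2+2\varrho Y_i$. By (10) and Cauchy–Schwarz,
$$\mathbb E\,\mathrm{gap}(h)\preceq\sqrt{\frac{V_0}n}+\sqrt{\frac{2^j\,\mathbb E\varrho\;\mathbb EY_S}n}+\frac{2^j\mathbb E\varrho+1}n,$$
where the preceding estimates give
$$\mathbb E\varrho\preceq\min\{\sqrt{V_0},\,k2^{-j/2}\},\qquad\mathbb EY_S\preceq\min\{V_02^{-j},\,\sqrt{V_02^{-j}}\}.$$
There are $O(L)$ values of $j$, and $2^j\preceq k$. If $x\le1$, take the first entry of each minimum. The sum over $j$ is then
$$\widetilde O\big(\sqrt{V_0/n}+V_0^{3/4}/\sqrt n+k\sqrt{V_0}/n+1/n\big)\le V_0/(4k)+\widetilde O(k/n+x^2)$$
by Young's inequality. If $x>1$, take the second entries. The sum is
$$\widetilde O\big(\sqrt{V_0/n}+V_0^{1/4}\sqrt{k/n}+x\big)\le V_0/(4k)+\widetilde O(k/n+x^{2/3}+x).\qquad∎$$

It remains to control $B_i:=B_i^{t_*}$ on the test half. Let $\nu=\lceil C_3TL\rceil$ for a large constant $C_3$, and let $\alpha_0=32\sqrt k\,\nu/n\preceq x$.

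**Lemma 10.** For each $\alpha\ge\alpha_0$, with probability at least $1-n^{-8}$,
$$\#\{i\notin S:B_i>2\alpha\}\le8\big(\#\{i\in S:B_i>\alpha\}+\nu\big).$$
For each $\alpha\ge1/n$, the same holds with $\nu+\lceil CdL\rceil$ in place of $\nu$.

*Proof.* Let $\mathcal B$ be the family of halves that violate the inequality and have exactly $a$ training indices with $B_i>\alpha$. Count pairs $(S,I)$, where $S\in\mathcal B$ and $I$ consists of $\nu$ test indices with $B_i>2\alpha$. There are at least $|\mathcal B|\,8^\nu\binom{a+\nu}\nu$ of them.

Fix the union $S\cup I$. Run a second revealing process, with iterates $\theta_t'$, under the uniform law on pairs with this union. In that process $\sum_{i\in S\cup I}g_i$ is determined by the history, so
$$-\mathbb E\langle g_S,\Delta'_t\rangle=\frac1n\mathbb E\sum_{i\in I}\langle g_i,\Delta'_t\rangle\le\frac\nu n\sqrt{U'_t}.$$
By (9), $V_t'\le4k(U_t'+\nu^2/n^2)$. The stopping rule gives $t<T$ with $V_t'\le8k\nu^2/n^2$. By Markov's inequality, at least half of these pairs satisfy $\|\hat\theta-\theta_t'\|\le\alpha/8$.

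Group those pairs by $\theta_t'$ and by the point $\theta_{t_*}$ of the original process. There are at most $e^{CTL}$ groups. Within a group, $B_i$ is a fixed $2$-Lipschitz function of $\hat\theta$. Consider the indices of $S\cup I$ for which this function exceeds $3\alpha/2$ at $\theta_t'$. They include $I$ and number at most $a+\nu$. So each group contains at most $\binom{a+\nu}\nu$ pairs.

Summing over unions,
$$|\mathcal B|\le2e^{CTL}8^{-\nu}\binom{2n}{n+\nu}\le n^{-10}\binom{2n}n.$$
Sum over $a$ to obtain the first claim. For the second, replace $\theta_t'$ by the nearest point of a $1/(8n)$-net of the possible minimizers, which has size at most $e^{CdL}$. ∎

**Theorem 11 (Upper bound).** Under Assumption 1, for $2\le M\le n$, $1\le k\le nL$ and every $\gamma>0$,
$$\mathbb EF_M(\hat\theta_M,\mathcal D)\le\inf_\theta\{F_M(\theta,\mathcal D)+\Psi(\theta)\}+\widetilde O\Big(\frac kn+x\min\Big\{1,\ x+\frac dn\Big\}\Big).$$
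The last term also bounds $\mathrm{exc}_M$.

*Proof.* Apply Lemma 10 at dyadic levels $\alpha\ge1/n$. Multiply by $2\alpha/n$ and sum. Only levels $\alpha\le\|\Delta_{t_*}\|$ contribute, because $B_i\le2\|\Delta_{t_*}\|$. This gives
$$\mathbb EB_{Z\setminus S}\le C\Big(\frac1n+\mathbb EB_S+\alpha_0\min\Big\{1,\frac{\nu+dL}n\Big\}+\frac\nu n\sqrt{V_{t_*}}\Big).$$
The last term is $\widetilde O(k^2/n^{3/2})$. This is $\widetilde O(x)$, and also $\widetilde O(k/n+x^2)$ by the AM–GM inequality. Moreover, $\nu/n\preceq x$. Thus the whole expression is within the claimed error.

Insert it in Lemma 9, and use $f_{Z\setminus S}=f_S+2\,\mathrm{gap}(f)$ and $V_0/(2k)\le\mathbb E\Psi(\hat\theta)$. After averaging over the pool, the expected test loss is at most the expected minimum of the training objective plus the claimed error. Compare that minimum with any fixed $\theta$. The final assertion follows from $F_\infty\le F_M\le F_1$. ∎

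### 4.3 Rates for Fixed and Tuned Priors

**Corollary 12.** Let $d\ge n$, $2\le M\le n$, $L^{50}\le k\le nL$ and $\gamma\le\min\{1,x/L^{30}\}$. Over problems satisfying Assumption 1,
$$\sup\mathrm{exc}_M=\widetilde\Theta(k^{3/2}/n).$$
In particular, for fixed $K$, $s$ and $\gamma\le1$,
$$\sup\mathrm{exc}_M=\widetilde\Theta(\sqrt n),\qquad\text{whereas}\qquad\sup\mathrm{exc}_1\le2K^2s^2/\gamma.$$
The lower bounds also hold for all $n<M\le\infty$.

*Proof.* Use Lemma 3, Theorem 11, and Theorem 7 with $N=\lfloor n/L^5\rfloor$ and $\kappa=\lfloor k/L^{15}\rfloor$. ∎

To allow each method its own hyperparameters, take $K=1$ and define
$$\mathcal R_M(n,d)=\inf_{s,\gamma}\ \sup_{\ell,\mathcal D}\Big\{\mathbb EF_\infty(\hat\theta_M,\mathcal D)-\min_{\|w\|\le1}\mathbb E_z\ell(w,z)\Big\}.$$
For $M=\infty$, suprema range over problems that have a minimizer. The next result is proved in Appendix A.

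**Corollary 13.** For every $d$, $\mathcal R_1(n,d)\le4/\sqrt n$. For $2\le M\le n$,
$$\mathcal R_M(n,d)=\begin{cases}\widetilde O(n^{-1/2}),&d\le n^{3/4},\\ \widetilde\Theta(d^{2/5}n^{-4/5}),&n^{3/4}\le d\le n,\\ \widetilde\Theta(n^{-2/5}),&d\ge n.\end{cases}$$
The lower bounds also hold for all $n<M\le\infty$.

### 4.4 Discussion: ELBO vs. DLM

Lemma 7 of Wei and Khardon (2025) bounds the generalization error by $K\mathbb E\|m-\bar m\|+K\mathbb E\|\sigma-\bar\sigma\|$, where bars refer to a neighboring dataset. At the ELBO minimizer this is $O(k/n)$, by the proof of Lemma 3.

At the DLM minimizer with $M\le n$, the expected gap between test and training values of $F_M$ is at least $\mathrm{exc}_M$. By Lemma 8 and the replace-one identity, that gap is at most $CK\sqrt L\,\mathbb E\|\theta-\bar\theta\|$. Their stability quantity is therefore of order at least $k^{3/2}/n$, up to logarithms, on the problems of Corollary 12. Since the test loss itself is this large, neither sharper expansion factors nor a PAC-Bayes argument can recover the ELBO guarantee.

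DLM nevertheless learns in every dimension when suitably tuned. By Corollary 13, it keeps the $n^{-1/2}$ guarantee of the ELBO up to dimension $n^{3/4}$, ignoring logarithms, and loses it beyond that point.

## 5 Conclusion and Future Work

For log-concave likelihoods, replacing the ELBO by DLM raises the worst-case excess loss from $O(k/n)$ to $\widetilde\Theta(k^{3/2}/n)$ in the range of Corollary 12. The separation holds at the standard KL coefficient and survives optimal tuning.

These are asymptotic worst-case results about global minimizers, and the logarithmic factors are large. The hard models are misspecified and depend on $n$ and the hyperparameters, so they do not show that the same mechanism operates in neural networks. We have not proved an upper bound for exact DLM, nor matching bounds when $\gamma$ is much larger than $\min\{1,x\}$. These cases, along with full-covariance posteriors, remain open.

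## Appendix A. Omitted Proofs

*Proof of Lemma 8.* Write $\Delta=(\Delta_m,\Delta_\sigma)$, and let $\epsilon_1,\dots,\epsilon_M$ be independent standard Gaussian vectors. Gaussian concentration gives
$$\mathbb E\max_b\|\Delta_m+\Delta_\sigma\circ\epsilon_b\|\le C\sqrt L\|\Delta\|,$$
which proves the Lipschitz bound.

Let $\partial(\epsilon)$ be a measurable subgradient of $\ell(\cdot,z)$ at $m+\sigma\circ\epsilon$. Put $\psi(\epsilon)=(\partial(\epsilon),\partial(\epsilon)\circ\epsilon)$, $y_b=\langle\psi(\epsilon_b),\Delta\rangle$ and $Y=\max_b|y_b|$. Let $a_b\propto e^{-\ell(m+\sigma\circ\epsilon_b,z)}$ sum to one, and set $g=\mathbb E\sum_ba_b\psi(\epsilon_b)$. The display above gives $\|g\|\le CK\sqrt L$. By convexity of $\ell$ and Hoeffding's lemma,
$$F_M(\theta+\Delta,z)-F_M(\theta,z)\ge-\mathbb E\log\sum_ba_be^{-y_b}\ge\langle g,\Delta\rangle-\min\{\tfrac12\mathbb EY^2,\ 2\sqrt{\mathbb EY^2}\}.$$

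Define $\psi'$ by clipping each coordinate of the factor $\epsilon$ in $\psi$ at $\pm C\sqrt L$. Then $\|\psi'\|\le\Lambda:=CK\sqrt L$. By Cauchy–Schwarz and the Gaussian tail, $M\,\mathbb E\langle\psi-\psi',\Delta\rangle^2\le K^2n^{-20}\|\Delta\|^2$.

Draw $n^{44}$ independent copies of $\psi'$. Consider the functions $(|\langle\psi',\Delta\rangle|-\alpha)_+$ with $\|\Delta\|\le1$ and $0\le\alpha\le\Lambda$. By symmetrization and contraction, their empirical means have expected uniform error at most $C\Lambda n^{-22}$. Fix a realization that attains this bound, and let $\alpha(\Delta)$ be the largest $|\langle\psi',\Delta\rangle|$ among its copies. By homogeneity,
$$\mathbb E(|\langle\psi',\Delta\rangle|-\alpha(\Delta))_+\le C\Lambda n^{-22}\|\Delta\|.$$
Hence $\mathbb E\max_b\langle\psi'(\epsilon_b),\Delta\rangle^2\le\alpha(\Delta)^2+CM\Lambda^2n^{-22}\|\Delta\|^2$, and so
$$\sqrt{\mathbb EY^2}\le\sqrt2\,\alpha(\Delta)+\Lambda n^{-9}\|\Delta\|.$$
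Take $\Xi$ to consist of $\pm g$ and $\pm4$ times the sampled vectors. ∎

*Proof of Corollary 13.* Put $\bar d=\min\{d,n\}$ and $k_*=(n^2/\bar d)^{2/5}$.

For the upper bounds, take $s=1/(n\sqrt d)$ and $\gamma=ns^2/k$. Evaluating the benchmark at $\mathcal N(w,s^2I)$ with $\|w\|\le1$ gives at most $\mathbb E_z\ell(w,z)+1/n+1/(2k)$. For the ELBO, apply Lemma 3 with $k=\sqrt n$. For DLM, apply Theorem 11 with $k=\min\{\sqrt n,k_*\}$. Each of $k/n$, $x^2$ and $x\bar d/n$ is then at most $1/k$.

For the lower bound, let $d\ge n^{3/4}$, so that $n^{2/5}\le k_*\le\sqrt n$. Put
$$\kappa=\lceil k_*L^{30}\rceil,\qquad N=\lfloor\bar d/L^5\rfloor,\qquad\gamma_0=\frac{\kappa^{3/2}}{nL^7}<1.$$
Every choice of $(s,\gamma)$ falls into one of three cases.

*Case 1: $k\ge\kappa L$ and $\gamma\le\gamma_0$.* Condition (1) holds. Theorem 7 gives excess risk at least $(cL^{35}-CL^{34})/k_*\ge1/k_*$.

*Case 2: $k<\kappa L$.* Take $\ell=\varepsilon|w_1-1|$ with $\varepsilon=1/(2\kappa L)$. The data term is $\varepsilon$-Lipschitz in $m_1$, so the minimizer has $|m_1|\le\varepsilon/\lambda\le1/2$. Then $w_1\le1/2$ with probability at least $1/2$. The predictive loss is at least $\varepsilon/8$, while the comparator has loss zero.

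*Case 3: $k\ge\kappa L$ and $\gamma>\gamma_0$.* Take $\ell=\sum_{j\le\bar d}|w_j|/\sqrt{\bar d}$. Doubling $\sigma_j$ amounts to adding independent Gaussian noise, so by Lemma 2(b) it raises the data term by at most $C\sigma_j/\sqrt{\bar d}$. It changes $\Psi$ by $\frac32\lambda\sigma_j^2-\beta\log2$. Put $\beta_0=\gamma_0/n$. Since $\lambda\le1$ and $\beta_0\bar d\le1$, optimality forces $\sigma_j\ge c\beta_0\sqrt{\bar d}$ for all $j\le\bar d$. By independence and Lemma 2(d), the predictive loss is at least $c\beta_0\bar d\ge1/k_*$, and the comparator again has loss zero.

In every case the excess risk is at least $c/(k_*L^{31})$. ∎
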